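# False discovery control by extended Bayesian information criteria with random covariates and no identifiability condition

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The extended Bayesian information criterion is valued for making few false discoveries. Existing theory deduces this from consistency, which requires every true effect to be detectable. We prove it with no condition of identifiability or signal strength. The linear-model criterion is minimized over all models with at most $K$ of the $P$ covariates. The response is an arbitrary mean plus normal noise, and in the rates quoted here the lack of fit is at most of the order of the noise. Dependence between covariates is described by sparse links, and a selected cluster counts as false if it is independent of the mean and of the covariates not linked to it. Such clusters are assumed normal, or sub-Gaussian if the mean is nearly sparse; the other covariates are unrestricted. If $P=O(n^\kappa)$ and $\gamma>1-1/(2\kappa)$, the false discovery rate tends to zero for $K$ up to a small multiple of $n/\log n$. If $K\log^{11}(nP)=o(n)$, a penalty built from the Benjamini–Hochberg critical values controls it asymptotically at any nominal level. The main tool is a Wilks theorem for an independent covariate, valid far into the tail, when the rest of the model is chosen by best subset selection from the same data.

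*Some key words:* Best subset selection; False discovery rate; Genome-wide association study; Weak signal; Wilks' theorem.

## 1. INTRODUCTION

In a genome-wide association study, many of the variants that affect a trait have effects too small to be detected, and others can hardly be distinguished from their neighbours. The investigator does not expect to recover the true model, but needs to know that the reported loci are real. Chen & Chen (2008) proposed the extended Bayesian information criteria for such problems, and found by simulation that they keep the false discovery rate low at a modest cost in power. In most of those simulations a substantial share of the true covariates was missed. Their theorem concerns a different situation, in which an identifiability condition ensures that nothing is missed. The same is true of its extension to growing models by Luo & Chen (2013).

Much less is known when consistency fails. In orthogonal designs with known variance, information criteria reduce to multiple testing rules related to that of Benjamini & Hochberg (1995); see Abramovich et al. (2006) and Frommlet et al. (2010). For independent random covariates, Bogdan & Frommlet (2020) give simulation evidence of error control. Sardy et al. (2026) calibrate a criterion under the empty model. Kos & Bogdan (2020) control the false discovery rate of a sorted $L_1$ penalty, under conditions that also make the power tend to one. Knockoffs (Candès et al., 2018) need no condition on the response, but they change the procedure and use the distribution of the covariates.

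The difficulty is that an irrelevant covariate is not tested against one fixed model. When many effects are near the threshold of detection, a very large number of models fit about equally well, and the covariate enters if it combines well with any of them. Uniform bounds over the competing models typically require the model size to be of smaller order than $n^{1/2}$. Restrictions of this kind appear in the theory of profile likelihood (Murphy & van der Vaart, 2000) and of inference after selection (Belloni et al., 2014). They have been relaxed by splitting the sample (Chernozhukov et al., 2018) and, for normal designs, by debiasing convex estimators (Javanmard & Montanari, 2018; Bellec & Zhang, 2023). Neither method applies to an information criterion, whose fit uses all the data and is a discontinuous function of them.

We show that the competition between models has no first-order effect on an independent covariate, provided that the response contains normal noise and the model size is below $n$ by logarithmic factors. The resulting Wilks theorem holds for an arbitrary collection of competing linear models of the permitted complexity. It gives bounds on the false discovery rate under the assumptions on the null covariates stated in §2. In particular, the condition on $\gamma$ found by Chen and Chen controls false discoveries whether or not the model is identifiable. To our knowledge, these are the first such guarantees for a criterion minimized over all subsets in a nonorthogonal design with arbitrary weak signals.

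## 2. A FAMILY OF CRITERIA AND ITS FALSE DISCOVERIES

Let $X$ be an $n\times P$ matrix of covariates, and suppose that
$$y=\mu+\sigma\xi,\qquad \xi\sim N(0,I_n),\tag{1}$$
where $\sigma>0$ is unknown and $\xi$ is independent of $(\mu,X)$. The vector $\mu$ may be random. It need not be linear in the covariates, and it may contain further errors of any distribution.

For $s\subset\{1,\ldots,P\}$, let $X(s)$ be the corresponding columns and $H_s$ the projection on their span. An intercept may be included in every model. Put
$$r_s=(I-H_s)y,\qquad \Delta(s)=\|(I-H_s)\mu\|^2 .$$
The selected model $\hat s$ minimizes
$$\mathrm{IC}(s)=n\log\|r_s\|^2+\lambda_1+\cdots+\lambda_{|s|}\tag{2}$$
over $|s|\le K$, with ties broken by a fixed ordering. The extended criterion $\mathrm{BIC}_\gamma$, for $0\le\gamma\le1$, has increments
$$\lambda_k=\log n+2\gamma\log\{(P-k+1)/k\}.\tag{3}$$

To measure lack of fit, fix a set $s_0$ with $|s_0|<K$ and a number $\omega\ge1$ such that, with probability one,
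$$\Delta(s_0)\le(\omega^2-1)n\sigma^2 .\tag{4}$$
If a sparse linear model is true, we may take $\omega=1$, however large or small its coefficients. If no sparse model is adequate, we may take $s_0=\emptyset$, and then $\omega^2-1$ bounds the signal-to-noise ratio.

A marker selected in place of a causal neighbour is not usually regarded as a false finding, so errors are counted by locus (Brzyski et al., 2017). Fix a graph on the covariates in which each has fewer than $D$ links. For a set $F$, let $U(F)$ contain the covariates that are neither in $F$ nor linked to it. Call a connected set $F$ *null* if $s_0\subset U(F)$ and $X(F)$ is independent of $(\mu,X\{U(F)\})$. Let $V$ be the number of covariates in those connected components of $\hat s$ that are null. The false discovery rate is $E(V/|\hat s|)$, with $0/0=0$.

Suppose for illustration that $\mu$ is a function of some causal covariates, which include $s_0$. If the covariates are independent, no links are needed, and $V$ includes every selected noncausal covariate. If they form independent blocks, we link the members of each block, and $V$ includes every selection from a block with no causal member.

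Below, $C_0$ and $c_0$ are fixed positive constants and $\ell=\log(nP)$. Consider a random matrix whose rows are independent copies of a vector $x$ with mean zero and covariance $\Sigma$, possibly singular. We call it *normal* if $x$ is normal, and *sub-Gaussian* if $E\exp(\zeta^{\mathrm T}x)\le\exp(C_0\zeta^{\mathrm T}\Sigma\zeta)$ for all $\zeta$.

*Condition 1: Null covariates.* Either $X(F)$ is normal for every null set $F$, or $X(F)$ is sub-Gaussian for every null set $F$ and $\Delta(s_0)\le\sigma^2K\ell$ with probability one.

*Condition 2: Orders of magnitude.* Both $n$ and $P$ tend to infinity, $DK\le P^{1-c_0}$, and $0\le\lambda_k\le C_0\ell$ for $k\le K$.

Nothing is assumed about the distribution or collinearity of the other covariates.

## 3. WILKS' THEOREM AFTER MODEL SELECTION

In this section $\mu$ is fixed, and $\mathcal S$ is any fixed finite collection of linear models with projections $H_s$ and penalties $\mathrm{pen}(s)$. Let $L\ge\max(1,\log n)$ satisfy
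$$|\mathcal S|\le e^L,\qquad \mathrm{rank}(H_s)\le L,\qquad 0\le\mathrm{pen}(s)\le L\qquad(s\in\mathcal S).$$
Assume that (4) holds for some member of $\mathcal S$, and put
$$\varepsilon=\omega(L/n)^{1/2}.$$
For the criteria in §2, $L$ can be taken of order $K\ell$.

Let $s^*$ minimize $J(s)=n\log\|r_s\|^2+\mathrm{pen}(s)$, and write $G(s)=J(s)-J(s^*)$. Let $Z$ be an $n\times d$ matrix of additional covariates, independent of $\xi$. Denote by $T(s)$ the likelihood ratio statistic for adding $Z$ to model $s$, that is, the resulting decrease in $n\log\|r_s\|^2$. Define
$$\Lambda=\max_s\{T(s)-G(s)\},\qquad T_v=\max\{T(s):G(s)\le v\}.$$
The statistic $\Lambda$ compares the best model with $Z$ and the best model without it, the selection being repeated on each side. The statistic $T_v$ is the most significant result that can be obtained by searching among all models within $v$ of the minimum. Let $p(t)=\mathrm{pr}(\chi^2_1\ge t)$.

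**THEOREM 1.** *Assume either that $Z$ is normal, or that $Z$ is sub-Gaussian and $\min_s\Delta(s)\le\sigma^2L$.*

(i) *For every $\eta>0$ there are $\varepsilon_0>0$ and $C$, depending only on $\eta$ and $C_0$, such that, if $\varepsilon\le\varepsilon_0$, $1\le d\le L$ and $0\le t\le L$,*
$$\mathrm{pr}\big[T(s)\ge\max\{t,G(s)\}\text{ for some }s\big]\le C^de^{-(1-\eta)t/2}.$$

(ii) *Let $d=1$, $1\le v\le L$ and $v^5\varepsilon\to0$. Then, uniformly in $0\le t\le v$,*
$$\mathrm{pr}(\Lambda\ge t)/p(t)\to1,\qquad \mathrm{pr}(T_v\ge t)/p(t)\to1 .$$

With $v$ fixed, part (ii) shows that $\Lambda$ has the limit of Wilks (1938) whenever $\omega^2K\ell=o(n)$. If $y$ contains an additional term $\beta Z$, applying this to $y-\beta Z$ shows that the usual profile likelihood confidence set for $\beta$ is asymptotically valid. The independence of $Z$ is essential, since correlation with weakly relevant covariates can invalidate inference after selection (Leeb & Pötscher, 2005).

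For one fixed model and normal $Z$, the distribution of $T(s)$ does not depend on $y$, a fact exploited by Davies & Dümbgen (2019). The new step is to show that all the near-optimal models together behave like one model. Put $u_s=r_s/\|r_s\|$.

**LEMMA 1.** *Let $g\sim N(0,I_n)$ be independent of $\xi$, and let $M_v=\max\{u_s^{\mathrm T}g:G(s)\le v\}$. For every $B\ge1$ there are $\varepsilon_0>0$ and $C$, depending only on $B$, such that, if $\varepsilon\le\varepsilon_0$, $1\le a\le(BL)^{1/2}$ and $1\le v\le BL$,*
$$\log Ee^{aM_v}\le a^2/2+C\{a^2\varepsilon+a(v\varepsilon)^{1/2}\}.$$

The proofs are in the Appendix. Informally, adding a small multiple of $g$ to the response is nearly the same, apart from a predictable increase in variance, as rotating $\xi$ towards $g$. A rotation does not change the distribution of the data, and this limits how far the minimized criterion can fall. The limit is already attained when $s^*$ is held fixed, because $\log E\exp(au_{s^*}^{\mathrm T}g)=a^2/2$. Changing the model can therefore contribute almost nothing. The rotation inequality is due to Maurey and Pisier (Pisier, 1986). Small perturbations of Gaussian optimization problems are studied for other purposes by Chatterjee (2014).

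## 4. ERROR RATES OF THE EXTENDED BIC

### 4·1. *False discoveries*

For $b=0$ or $1$, define the nominal level
$$\alpha_b=P\max_{k\le K}k^{-b}p(\lambda_k).$$
Thus $\alpha_1$ is the smallest level at which every increment is at least the corresponding Benjamini–Hochberg critical value, and $\alpha_0$ is the Bonferroni level.

**THEOREM 2.** *Assume (1), (4) and Conditions 1 and 2. Let $b\in\{0,1\}$ and $\alpha_b\le1$.*

(i) *For every $\eta>0$ there is $c_1>0$ such that, if $\omega^2K\ell\le c_1n$, then for all large $n$*
$$E(V/|\hat s|^b)\le\alpha_b^{1-\eta}P^\eta .$$

(ii) *If $\omega^2K\ell^{11}=o(n)$, then*
$$E(V/|\hat s|^b)\le\{1+o(1)\}\alpha_b .$$

*Both bounds are uniform over the distributions of $(\mu,X)$ that satisfy the assumptions.*

The case $b=1$ concerns the false discovery rate. The case $b=0$ concerns the expected number of false discoveries, and so also bounds the familywise error rate. If $p(\lambda_k)=\alpha k/P$ for a fixed $\alpha\in(0,1)$, as in the penalty of Abramovich et al. (2006), part (ii) bounds the false discovery rate by $\alpha+o(1)$.

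**COROLLARY 1.** *Assume (1), (4) and Conditions 1 and 2, and let $\hat s$ minimize $\mathrm{BIC}_\gamma$.*

(i) *If $P=O(n^\kappa)$ and $\gamma>1-1/(2\kappa)$, there is $c_1>0$ such that the false discovery rate tends to zero whenever $\omega^2K\log n\le c_1n$.*

(ii) *If $\omega^2K\ell^{11}=o(n)$, the false discovery rate is at most*
$$\{1+o(1)\}\,P^{1-\gamma}\{2/(\pi n\log n)\}^{1/2}.$$

With normal null covariates, model (1) can be arranged by the analyst. Given any nonzero response vector $y_0$, take $\mu=y_0$ and $s_0=\emptyset$, and add normal noise of variance $\|y_0\|^2/\{n(\omega^2-1)\}$. Since $\hat s$ is invariant to the scale of $y$, Theorem 2 applies. The added variance can be a vanishing fraction of the total if $K\ell^{11}=o(n)$. The original response may be binary, heavy-tailed or dependent across individuals.

### 4·2. *Positive selection*

An independent normal covariate with a real effect loses no power through the search over the other covariates.

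**THEOREM 3.** *Let $y=\beta x_j+\mu+\sigma\xi$, where $\xi$ is as in (1) and $x_j\sim N(0,I_n)$ is independent of $(\xi,\mu)$ and the other covariates jointly. Assume (4) with $j\notin s_0$, $0\le\lambda_i\le C_0\ell$ and $\omega^2K\ell^2=o(n)$. For $0\le k<K$, put $\bar\lambda=\max_{k<i\le K}\lambda_i$. Then, uniformly in $\beta$ and $k$,*
$$\mathrm{pr}(j\notin\hat s,\ k\le|\hat s|<K)\le\Phi\{\bar\lambda^{1/2}-n^{1/2}|\beta|/(\omega\sigma)\}+o(1),$$
*where $\Phi$ is the standard normal distribution function.*

When $\omega=1$ and $\bar\lambda\to\infty$, the right-hand side is asymptotically the Type II error of a test at threshold $\bar\lambda$ that knows $\sigma$ and all the other coefficients.

### 4·3. *Two examples*

The threshold for $\gamma$ cannot be lowered. Let $\mu=0$ and let the covariates be independent and normal. Given $y$, the $P$ one-covariate likelihood ratio statistics are independent, with a distribution free of $y$. If any exceeds $\lambda_1$, then $\hat s$ is nonempty and entirely false. For $P\asymp n^\kappa$, the false discovery rate is therefore at least
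$$1-[1-\{1+o(1)\}p(\lambda_1)]^P .$$
This tends to one if $\gamma<1-1/(2\kappa)$. It is asymptotic to $\alpha_1$ when $\alpha_1=Pp(\lambda_1)\to0$, so the constant in Theorem 2(ii) cannot be improved.

The noise in (1) cannot be omitted. Take orthonormal vectors $a_0,a_1,\ldots,a_k,b_1,\ldots,b_k$, and let $y=n^{1/2}a_0+2\sum_{i=1}^ka_i$. For $s\in\{-1,1\}^k$, consider the model spanned by the $k$ vectors $a_i+s_ib_i$, with zero penalty. Then
$$r_s=n^{1/2}a_0+\sum_{i=1}^k(a_i-s_ib_i),$$
so all $2^k$ models tie. For $Z\sim N(0,I_n)$,
$$\Lambda\ge\frac{n}{\|Z\|^2}\max_s(u_s^{\mathrm T}Z)^2\ge\frac{n}{\|Z\|^2}\,\frac{(\sum_i|b_i^{\mathrm T}Z|)^2}{n+2k}.$$
This diverges in probability if $k/n^{1/2}\to\infty$. Once standard normal noise is added to $y$, Theorem 1 gives the $\chi^2_1$ limit for every $k=o(n)$.

## 5. FURTHER DISCUSSION

Identifiability is needed for finding all the true covariates. Under Conditions 1 and 2 it is not needed for keeping null clusters out, and the penalty can be chosen from the error rate that the investigator will tolerate.

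The results have several limits. Theorem 2 concerns the exact minimizer of (2), and does not cover heuristic searches. It does not guarantee that the correct member of a causal locus is selected. Population structure that links all markers is excluded. The constants are not explicit, and we have not tried to minimize the power of $\ell$ in Theorem 2(ii). Finally, the second example suggests that exact ties must be excluded in any extension to likelihoods for discrete responses.

## APPENDIX

### *Preliminary bounds*

We work in the setting of §3 and take $\sigma=1$. The letter $C$ denotes constants depending only on $C_0$ and the fixed quantities in the statement being proved. We assume that $\varepsilon$ is below a constant of the same kind.

For any fixed $A$, normal and chi-squared tail bounds and the Bonferroni inequality give, with probability at least $1-e^{-AL}$ and for all $s$,
$$\big|\|\xi\|^2-n\big|\le C(nL)^{1/2},\quad \max_i\xi_i^2+\|H_s\xi\|^2\le CL,\quad |\mu^{\mathrm T}(I-H_s)\xi|\le C\{L\Delta(s)\}^{1/2}.$$
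Call this event $E_1$. We take $A=2$ except in the proof of Lemma 1. Since
$$\|r_s\|^2=\Delta(s)+2\mu^{\mathrm T}(I-H_s)\xi+\|\xi\|^2-\|H_s\xi\|^2\tag{A1}$$
and $r_s^{\mathrm T}\xi=\mu^{\mathrm T}(I-H_s)\xi+\|\xi\|^2-\|H_s\xi\|^2$, we have on $E_1$
$$\big|\|r_s\|-\{n+\Delta(s)\}^{1/2}\big|\le CL^{1/2},\qquad |r_s^{\mathrm T}\xi-n|\le CL^{1/2}\|r_s\|.\tag{A2}$$

The statistic $T(s)$ depends on $Z$ only through its column space. We may therefore reduce $d$ to the rank of $\Sigma$ and assume that $\Sigma=I_d$; rank zero is trivial. Given $\xi$, with probability at least $1-e^{-2L}$ and for all $s$,
$$\|Z^{\mathrm T}Z-nI_d\|\le C(nL)^{1/2},\qquad \|H_sZ\|^2+\|Z^{\mathrm T}u_s\|^2\le CL .$$
The first bound is the standard one for $d\le L$ sub-Gaussian columns (Vershynin, 2018, Theorem 4.6.1). The second follows by taking nets in spaces of dimension at most $L$, since $x^{\mathrm T}Z\zeta$ is sub-Gaussian for unit vectors $x$ and $\zeta$. Call this event $E_2$. Now
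$$T(s)=-n\log\big[1-u_s^{\mathrm T}Z\{Z^{\mathrm T}(I-H_s)Z\}^{-1}Z^{\mathrm T}u_s\big],$$
so on $E_2$, for all $s$,
$$\big|T(s)-\|Z^{\mathrm T}u_s\|^2\big|\le C\varepsilon\|Z^{\mathrm T}u_s\|^2,\qquad T(s)\le CL.\tag{A3}$$

### *Proofs*

*Proof of Lemma* 1. Put $w_s=\exp\{\mathrm{pen}(s)/(2n)\}$, so that $1\le w_s\le W=1+\varepsilon^2$. The function
$$f(x)=\min_sw_s\|(I-H_s)(\mu+x)\|$$
is $W$-Lipschitz, and $w_s\|r_s\|=f(\xi)\exp\{G(s)/(2n)\}$. Define
$$\theta=(v\varepsilon/L)^{1/2},\qquad \xi_t=\xi\cos t-g\sin t,\qquad R=\{f(\xi)-f(\xi_\theta)\}/\sin\theta .$$
For each $t$, the derivative $\xi_t'$ is $N(0,I_n)$ and independent of $\xi_t$. If $f$ were smooth, we would have $f(\xi_\theta)-f(\xi)=\int_0^\theta\nabla f(\xi_t)^{\mathrm T}\xi_t'\,dt$, and Jensen's inequality in $t$ would give
$$Ee^{aR}\le\exp\{a^2W^2\theta^2/(2\sin^2\theta)\}\le\exp(a^2/2+Ca^2\varepsilon).\tag{A4}$$
Uniform approximation by smooth $W$-Lipschitz functions gives (A4) for $f$ itself.

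Let $h=\xi_\theta-\xi=-(1-\cos\theta)\xi-g\sin\theta$. Then $\|h\|^2=2(1-\cos\theta)Q$, where $Q\sim\chi_n^2$. Let $\mathcal E$ be the intersection of $E_1$ with $\{Q\le n+C(nL)^{1/2}\}$, chosen so that $\mathrm{pr}(\mathcal E^c)\le2e^{-AL}$. For any vectors $r\ne0$ and $k$,
$$\|r+k\|\le\|r\|+(2r^{\mathrm T}k+\|k\|^2)/(2\|r\|).$$
Take $r=r_s$ and $k=(I-H_s)h$. On $\mathcal E$, (A2) gives
$$\begin{aligned}\|(I-H_s)(\mu+\xi_\theta)\|&\le\|r_s\|-u_s^{\mathrm T}g\sin\theta+(1-\cos\theta)(Q-r_s^{\mathrm T}\xi)/\|r_s\|\\&\le\|r_s\|-u_s^{\mathrm T}g\sin\theta+C\theta^2L^{1/2}.\end{aligned}$$
Also $f(\xi)\le C\omega n^{1/2}$, by (4) and (A2). Hence $G(s)\le v$ implies that
$$w_s\|r_s\|\le f(\xi)+C\omega vn^{-1/2}=f(\xi)+C\theta^2L^{1/2}.$$
Multiplying the preceding bound by $w_s$ and using the definition of $f(\xi_\theta)$, we obtain, on $\mathcal E$ and for all $s$ with $G(s)\le v$,
$$w_su_s^{\mathrm T}g\le R+C\theta L^{1/2}=R+C(v\varepsilon)^{1/2}.$$

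For real $x$ and $1\le w\le W$, we have $e^x\le e^{wx}+W-1$. Therefore, by (A4),
$$E(e^{aM_v};\mathcal E)\le\exp\{a^2/2+Ca^2\varepsilon+Ca(v\varepsilon)^{1/2}\}+\varepsilon^2 .$$
Finally, $Ee^{2aM_v}\le e^{L+2a^2}$. For $A$ large in terms of $B$, the Cauchy–Schwarz inequality gives $E(e^{aM_v};\mathcal E^c)\le e^{-L}\le\varepsilon^2$. The two terms $\varepsilon^2$ can be absorbed into the exponential because $a\ge1$. □

The next lemma treats sub-Gaussian covariates. Put $u^\circ=\xi/\|\xi\|$ and
$$N_v(z)=\max\{|(u_s-u^\circ)^{\mathrm T}z|:G(s)\le v\}.$$

**LEMMA A1.** *Suppose that $\min_s\Delta(s)\le L$, and let $z=Z\zeta$ for a sub-Gaussian $Z$ and a fixed unit vector $\zeta$. Let $a$ and $v$ be as in Lemma 1. On $E_1$, $\|u_s-u^\circ\|\le C\varepsilon$ whenever $G(s)\le v$. Moreover,*
$$E\{e^{aN_v(z)};E_1\}\le2\exp\big[C\{a^2\varepsilon+a(v\varepsilon)^{1/2}\}\big].$$

*Proof.* On $E_1$, (A1) shows that some model has squared residual norm at most $\|\xi\|^2+CL$. The same is then true of every $s$ with $G(s)\le v$. Applying (A1) again gives $\Delta(s)\le CL$. Hence $\|r_s-\xi\|\le CL^{1/2}$, which proves the first claim.

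Let $N^+$ be defined as $N_v$ without the absolute value, so that $M_v=u^{\circ\mathrm T}g+N^+(g)$. On $E_1$, shifting the mean of $g$ gives
$$E(e^{aM_v}\mid\xi)=e^{a^2/2}E\{e^{aN^+(g+au^\circ)}\mid\xi\}\ge e^{a^2/2-Ca^2\varepsilon}E\{e^{aN^+(g)}\mid\xi\}.$$
Lemma 1 and the symmetry of $g$ now give the required bound with $g$ in place of $z$.

To pass to $z$, we use the following comparison principle (Ledoux & Talagrand, 1991, Lemma 4.6). Suppose that $Y$ and $Y'$ each have independent symmetric coordinates, and that $\mathrm{pr}(|Y_i|>t)\le C\,\mathrm{pr}(|Y_i'|>t)$ for all $i$ and $t$, where $C\ge1$. Then $E\exp N(Y)\le E\exp\{CN(Y')\}$ for every seminorm $N$. Take $Y=z-z'$, where $z'$ is an independent copy of $z$, and take $Y'$ to be a constant multiple of $g$. With Jensen's inequality, this gives $E\{e^{aN_v(z)}\mid\xi\}\le E\{e^{CaN_v(g)}\mid\xi\}$. Apply the normal case with $B$ enlarged. □

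*Proof of Theorem* 1(i). We may assume that $\eta\le1/6$ and $t\ge4$. Let $z=Z\zeta$ for a fixed unit vector $\zeta$. We claim that, for $a\ge1$, $a^2\le CL$ and $1\le v\le4a^2$,
$$\mathrm{pr}\Big\{\max_{G(s)\le v}u_s^{\mathrm T}z\ge a,\ E_1,\ E_2\Big\}\le3e^{-(1-\eta)a^2/2}.\tag{A5}$$
In the normal case, Lemma 1 and Markov's inequality give the bound $\exp(-a^2/2+Ca^2\varepsilon^{1/2})$, which suffices.

In the sub-Gaussian case, $\xi^{\mathrm T}z/\|z\|$ is standard normal given $z\ne0$, and $\|z\|/\|\xi\|\le1+C\varepsilon$ on $E_1\cap E_2$. The event $u^{\circ\mathrm T}z\ge(1-\eta/4)a$ therefore contributes at most $e^{-(1-\eta)a^2/2}$. By Lemma A1 with $4a/\eta$ in place of $a$, the event $N_v(z)\ge\eta a/4$ contributes at most $2\exp(-a^2+Ca^2\varepsilon^{1/2})$. This proves (A5).

Suppose now that $T(s)\ge\max\{t,G(s)\}$ and that $E_2$ holds. Choose $i\ge0$ with $2^it\le T(s)<2^{i+1}t$. Then $G(s)\le2^{i+1}t$, and $2^it\le CL$ by (A3). Fix an $\eta$-net of the unit sphere of $R^d$ with at most $(3/\eta)^d$ points. By (A3), some point $\zeta$ of the net satisfies
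$$u_s^{\mathrm T}Z\zeta\ge\{(1-3\eta)2^it\}^{1/2}.$$
By (A5), the probability in the theorem is at most
$$3(3/\eta)^d\sum_{i\ge0}\exp\{-(1-4\eta)2^it/2\}+2e^{-2L}\le C^de^{-(1-4\eta)t/2}.$$
Replacing $\eta$ by $\eta/4$ completes the proof. □

**LEMMA A2.** *Under the assumptions of Theorem 1(ii), suppose that $v\to\infty$, and fix $\delta\in(0,1)$. Uniformly in $0\le t\le v$,*
$$\mathrm{pr}\{T(s^*)\ge t\mid\xi\}=\{1+o(1)\}p(t)\quad\text{uniformly on }E_1,\tag{A6}$$
$$\mathrm{pr}\{t\le T_v\le v,\ T_v>T(s^*)+\delta\}=o\{p(t)/v\}.\tag{A7}$$
*The error terms depend only on $n$, $L$, $\omega$, $v$, $\delta$ and $C_0$.*

*Proof.* Events of probability $O(e^{-2L})$ can be ignored, since $v\le L$. Put $x_*=u_{s^*}^{\mathrm T}Z$. In the normal case, $x_*$ is standard normal given $\xi$.

In the sub-Gaussian case, Lemma A1 shows that the coordinates of $u_{s^*}$ are at most $C\varepsilon$ in absolute value on $E_1$. We use Cramér's theorem in the following form (Saulis & Statulevičius, 1991, Ch. 3). Let $Y_i$ be independent and centred, with variances summing to one and $|EY_i^k|\le k!\rho^{k-2}\mathrm{var}(Y_i)$ for $k\ge3$. Then $\mathrm{pr}(\sum Y_i\ge x)/\{1-\Phi(x)\}\to1$ uniformly as $(1+x)^3\rho\to0$ with $x\ge0$. This applies to $\pm x_*$ with $\rho=C\varepsilon$ and $x\le2v^{1/2}$. In both cases, (A6) now follows from (A3), because $v\varepsilon\to0$.

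On the event in (A7), let $s$ attain $T_v$ and put $x=u_s^{\mathrm T}Z$. For large $n$, (A3) gives $x^2-x_*^2\ge\delta/2$ and $|x|\le2v^{1/2}$. Consequently,
$$|x|-|x_*|\ge\delta'=\delta/(8v^{1/2}),\qquad |x|\ge(1-C\varepsilon)t^{1/2}.\tag{A8}$$

In the normal case, take $g=Z$ and $a=\max(1,t^{1/2})$. By symmetry, we may assume that $x\ge0$ at the cost of a factor two. Then (A8) implies that
$$e^{aM_v}-e^{ax_*}\ge e^{a^2-C}(1-e^{-a\delta'})\ge e^{a^2}a\delta'/C .$$
The left-hand side is always nonnegative. Since $Ee^{ax_*}=e^{a^2/2}$ and $a^2\le v$, Lemma 1 bounds its expectation by $Ce^{a^2/2}a(v\varepsilon)^{1/2}$. Markov's inequality bounds the probability by
$$Ce^{-a^2/2}v\varepsilon^{1/2}/\delta\le Cp(t)v^{3/2}\varepsilon^{1/2}/\delta=o\{p(t)/v\}.$$

In the sub-Gaussian case, (A8) implies that $N_v(Z)\ge\delta'/2$. Replace $L$ by $\max(L,v^4)$, which multiplies $\varepsilon$ by at most $v^{3/2}$. Lemma A1 with $a=v^2$ bounds the probability by $2\exp\{-\delta v^{3/2}/16+o(v)\}+e^{-2L}$. This is $o\{p(v)/v\}$. □

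We shall use the elementary fact that
$$\sup_{t\ge0}p(t-\delta)/p(t)\to1\qquad(\delta\to0).\tag{A9}$$

*Proof of Theorem* 1(ii). Choose $v'$ with $v'-4v\to\infty$, $v'\le5L$ and $v'^5\varepsilon\to0$, and replace $L$ by $5L$. By part (i), outside an event of probability $Ce^{-v'/3}=o\{p(v)\}$, no model satisfies $T(s)\ge\max\{v',G(s)\}$. A model attaining $\Lambda$ has $T(s)\ge G(s)$, and so then has $G(s)<v'$.

Thus both $\Lambda$ and $T_v$ are always at least $T(s^*)$, and outside that event they are at most $T_{v'}\le v'$. The lower bound follows from (A6). Lemma A2, applied with $v'$, gives the upper bound $\{1+o(1)\}p(t-\delta)$. Let $\delta\to0$ and use (A9). □

*Proof of Theorem* 2. Write $\alpha=\alpha_b$ and $p_k=\alpha k^b/P$, and define $q_k$ by $p(q_k)=p_k$. Then $p_k\le K/P$, the $q_k$ are nonincreasing, and $q_k\le\lambda_k\le C_0\ell$. Let $\mathcal K$ consist of $K$ and the powers of two not exceeding $K$, including 1. Every $k\le K$ has some $k'\in\mathcal K$ with $k\le k'\le2k$. Take $L$ to be a sufficiently large constant multiple of $K\ell$.

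Fix a null set $F$ of size $d\le K$, and condition on $(\mu,X\{U(F)\})$. We apply §3 with $Z=X(F)$, with $\mathcal S=\{s\subset U(F):|s|\le K\}$ and with the penalty in (2). This collection contains $s_0$. If $F$ is a component of $\hat s$, then $s=\hat s\setminus F$ belongs to $\mathcal S$, and $\mathrm{IC}(\hat s)\le\mathrm{IC}(s^*)$ gives
$$T(s)\ge G(s)+dq_{|\hat s|}.$$
By Theorem 1(i), applied with $\eta/2$, the probability that some $s$ satisfies $T(s)\ge\max\{dq_k,G(s)\}$ is at most $(Cp_k^{1-\eta})^d$.

There are at most $P(4D)^{d-1}$ connected sets of size $d$, as is seen by encoding a depth-first traversal of a spanning tree. Null components of size $d$ therefore contribute to $E(V/|\hat s|^b)$ at most
$$\sum_{k\in\mathcal K}\frac{2d}{k^b}P(4D)^{d-1}(Cp_k^{1-\eta})^d=2\alpha\sum_{k\in\mathcal K}d(4D)^{d-1}C^dp_k^{d(1-\eta)-1}.$$
For $d\ge2$, we have $d(1-\eta)-1\ge(d-1)(1-2\eta)$. If $\eta<c_0/4$, then $D(K/P)^{1-2\eta}\le P^{-c_0/2}$, so the sum over $d\ge2$ is $o(\alpha)$. The term $d=1$ is at most $C\alpha(P/\alpha)^\eta\log(2K)$. Since $\eta$ can be arbitrarily small, part (i) follows.

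For part (ii), it remains to treat a null singleton $\{j\}$. Condition as before, but now take
$$\mathcal S=\{s\subset U(\{j\}):|s|<K\},\qquad \mathrm{pen}(s)=\lambda_1+\cdots+\lambda_{|s|+1}.$$
Then $\mathrm{IC}(s\cup\{j\})=J(s)-T(s)$ and $\mathrm{IC}(s)=J(s)-\lambda_{|s|+1}$. If $\{j\}$ is a component of $\hat s$, optimality shows that $\tilde s=\hat s\setminus\{j\}$ satisfies
$$T(\tilde s)\ge G(\tilde s)+T(s^*),\qquad T(\tilde s)\ge G(\tilde s)-G(s)+q_{|s|+1}\quad(s\in\mathcal S).\tag{A10}$$

Let $v=3(C_0+1)\ell$. Then $v\le L$ and $v^5\varepsilon\to0$. By Theorem 1(i), outside an event of probability $o(p_1)=o(\alpha/P)$, the event $E_1$ holds and no model has $T(s)\ge\max\{v,G(s)\}$. Outside that event, (A10) gives
$$G(\tilde s)<v,\qquad q_{|\hat s|}\le T(\tilde s)\le T_v\le v .$$
Fix $\delta\in(0,1)$. By (A7), the case $T_v>T(s^*)+\delta$ contributes at most
$$\sum_{k\in\mathcal K}2k^{-b}\,o(p_k/v)=o(\alpha/P).$$

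In the remaining case, the first inequality in (A10) gives $G(\tilde s)\le\delta$. Let $s^-$ be a smallest model with $G(s^-)\le\delta$, and put $m=|s^-|+1$. Then $|\hat s|\ge m$, and $m$ does not depend on covariate $j$. The second inequality in (A10), with $s=s^-$, gives $T(s^*)\ge q_m-2\delta$. By (A6), the contribution of this case given $\xi$ is at most
$$\{1+o(1)\}m^{-b}p(q_m-2\delta)\le\{1+o(1)\}\frac{\alpha}{P}\sup_{t\ge0}\frac{p(t-2\delta)}{p(t)}.$$
All error terms are uniform in $j$ and in the conditioning variables. Sum over $j$, let $\delta\to0$ and use (A9). □

*Proof of Corollary* 1. We have $p(t)\le\{2/(\pi t)\}^{1/2}e^{-t/2}$. Since $K=o(P)$, the increments (3) are at least $\log n$ for large $n$, and
$$\alpha_1\le\Big(\frac{2}{\pi n\log n}\Big)^{1/2}\max_{k\le K}\frac Pk\Big(\frac{k}{P-k+1}\Big)^\gamma\le\{1+o(1)\}P^{1-\gamma}\Big(\frac{2}{\pi n\log n}\Big)^{1/2}.$$
Part (ii) follows from Theorem 2(ii), and is trivial if $\alpha_1>1$. In part (i), $\alpha_1$ is bounded by a negative power of $n$, so Theorem 2(i) with small $\eta$ gives the result. □

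*Proof of Theorem* 3. Take $\sigma=1$ and $\beta\ge0$, and put $\tau=(1+\beta^2)^{1/2}$. The vectors
$$\tilde\xi=(\beta x_j+\xi)/\tau,\qquad g=(x_j-\beta\xi)/\tau$$
are independent and $N(0,I_n)$. They satisfy $y=\mu+\tau\tilde\xi$ and $g=\tau x_j-\beta\tilde\xi$.

Condition on $\mu$ and the other covariates. Let $s^*$ minimize (2) among the models that omit $j$, and take $L$ as in the proof of Theorem 2. Then $u_{s^*}^{\mathrm T}g$ is standard normal. Apply (A2) to $y/\tau$. With probability tending to one, $\|r_{s^*}\|/\tau\le(1+C\varepsilon)\omega n^{1/2}$, and hence
$$u_{s^*}^{\mathrm T}\tilde\xi\ge(1-C\varepsilon)n^{1/2}/\omega .$$
Also $\|x_j\|\le(1+C\varepsilon)n^{1/2}$ with probability tending to one.

On the event in the theorem, $\hat s=s^*$ and adding $j$ does not lower the criterion. Thus
$$n(u_{s^*}^{\mathrm T}x_j)^2/\|x_j\|^2\le T(s^*)\le\bar\lambda .$$
Put $m=n^{1/2}\beta/\omega$. Since $\tau\le1+\beta$ and $\beta\bar\lambda^{1/2}\le\varepsilon m$, these bounds give
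$$u_{s^*}^{\mathrm T}g\le\bar\lambda^{1/2}-m+C\varepsilon(\bar\lambda^{1/2}+m).$$
With $x=\bar\lambda^{1/2}-m$, the right-hand side is at most $x+C\varepsilon|x|+o(1)$, because $\varepsilon\bar\lambda^{1/2}\to0$. The probability is therefore at most $\Phi(x)+o(1)$, uniformly in $x$. □
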